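# Cross-Validation and Moody's Criterion: A Short Proof Using Two Optimality Gaps

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of Liu's theorem on the asymptotic form of cross-validation for penalized regression, including its equivalence to Moody's criterion. Deleting a data point raises its loss by exactly the sum of two optimality gaps. Theorem 1 bounds this sum on both sides by multiples of one nonnegative quantity. In theorem 2, which is Liu's result, the two bounds merge and the law of large numbers finishes the proof. The jackknife estimator is never approximated, and there are no remainder terms to sum. The equivalence holds almost surely with error $o(1/n)$, for losses that need not be convex or bounded.

## 1 INTRODUCTION

Training error understates the error of a network on new data, so it must be corrected before architectures are compared. One can do this by cross-validation (Stone, 1974), or by adding an explicit term (Akaike, 1973; Takeuchi, 1976; Moody, 1992; Murata et al., 1994). Stone (1977) argued that the two approaches agree asymptotically for maximum likelihood. Liu (1993, theorem 2) carried this over to penalized regression and recovered Moody's *effective number of parameters*.

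Both arguments linearize the jackknife estimator, which is the fit with one point deleted. They then expand the loss of the deleted point and substitute the first expansion into the second. A rigorous version must control the errors of both steps over all $n$ deletions. Beirami et al. (2017) do so with third derivatives and a compact sample space. Wilson et al. (2020) prove related bounds under a global curvature condition and Lipschitz Hessians. Both obtain errors of order $n^{-2}$, which Liu's theorem does not assert. Dæhlen et al. (2026) point out that Stone's argument is informal and give a formal treatment for general estimating equations, again starting from a linearized estimator.

Our proof compares values of the training criterion instead. It needs no formula or rate for the change in the estimator, no expansion of the deleted loss, and no perturbation of inverse matrices. It also does without Liu's lemma that the Hessian is asymptotically independent of the responses.

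The starting point comes from the theory of algorithmic stability (Bousquet and Elisseeff, 2002). The closest argument we know is that of Gonen and Shalev-Shwartz (2016). They write down identity 2 below, discard one gap to get an upper bound, and observe that coordinates may be chosen freely. Wilson et al. (2020, lemma 1) use the same comparison to bound the distance between minimizers. What we add is that keeping both gaps, and estimating each from both sides, yields the exact asymptotic constant.

Section 2 treats a single deletion (theorem 1), and section 3 states Liu's result (theorem 2). Each statement is followed by the idea of its proof. The complete proofs are in section 4.

## 2 LOSS AT THE JACKKNIFE ESTIMATOR

Let the data be $z_i=(x_i,y_i)$, $i=1,\dots,n$. Let $\eta_\theta$ be a regression function with parameter $\theta\in\Theta\subset\mathbb R^p$, and let $\mathcal E$ be a distance measure. Write $\ell(z,\theta)=\mathcal E(y,\eta_\theta(x))$ and $\ell_i(\theta)=\ell(z_i,\theta)$. The full and deleted training criteria are

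$$U=\sum_{j=1}^n\ell_j+g,\qquad U_{-i}=U-\ell_i, \tag{1}$$

where $g$ is a penalty. For a prior $\pi$ it is $g(\theta)=-2\sigma^2\log\pi(\theta|\lambda)$. Let $\hat\theta$ and $\hat\theta_{-i}$ minimize $U$ and $U_{-i}$. The symbols $\nabla$ and $\nabla^2$ denote the gradient and Hessian in $\theta$.

Because $\ell_i=U-U_{-i}$, the increase in loss $\Delta_i=\ell_i(\hat\theta_{-i})-\ell_i(\hat\theta)$ satisfies

$$\Delta_i=\big[U(\hat\theta_{-i})-U(\hat\theta)\big]+\big[U_{-i}(\hat\theta)-U_{-i}(\hat\theta_{-i})\big]. \tag{2}$$

Each bracket is an *optimality gap*, the height of a function above its own minimum.

**Theorem 1** *Suppose that $\nabla U(\hat\theta)=\nabla U_{-i}(\hat\theta_{-i})=0$. Suppose also that $U$ and $U_{-i}$ are $C^2$ near the segment joining these two points, with Hessian eigenvalues in $[\alpha,\beta]$ on the segment, where $\alpha>0$. Then*

$$\frac{\alpha}{\beta^2}\,s_i\le\Delta_i\le\frac{\beta}{\alpha^2}\,s_i,\qquad s_i=\frac{|\nabla\ell_i(\hat\theta)|^2+|\nabla\ell_i(\hat\theta_{-i})|^2}{2}. \tag{3}$$

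Proof (idea). A gap is comparable to the squared gradient divided by twice the curvature. In both brackets of equation 2, that gradient is $\pm\nabla\ell_i$.

*Example*: Take $\ell_i=(y_i-\theta)^2$ and $g=0$, and put $e_i=y_i-\bar y$. The two gaps are $ne_i^2/(n-1)^2$ and $e_i^2/(n-1)$. Averaged over $i$, each supplies asymptotically half of the familiar correction $2\operatorname{Var}(y)/n$.

## 3 CROSS-VALIDATION AND ITS ASYMPTOTIC FORMS

From now on the $z_i$ are independent copies of $z=(x,y)$, all functions of the data are measurable, and $R(\theta)=E\,\ell(z,\theta)$. The training error and the cross-validation criterion are

$$\bar{\mathcal E}_n=\frac1n\sum_i\ell_i(\hat\theta),\qquad \mathrm{CV}_n=\frac1n\sum_i\ell_i(\hat\theta_{-i}).$$

The "unbiased estimator" of the expected test error in Liu's theorem is $\mathrm{CV}_n$. To be precise, let $r_m$ be the expected test error of a fit on $m$ points. Then $E\,\mathrm{CV}_n=r_{n-1}$, since $z_i$ is independent of $\hat\theta_{-i}$. Liu identifies $r_{n-1}$ with $r_n$, and we justify this convention at the end of section 4.

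Liu's statement leaves its regularity conditions unspecified. We use the following standard ones.

**(A)** The set $\Theta$ is compact, $\ell(z,\cdot)$ and $g$ are continuous, $E\sup_\Theta|\ell|<\infty$, and $R$ has a unique minimizer $\theta_0$.

**(B)** On a closed ball $B\subset\Theta$ centered at $\theta_0$, the functions $\ell(z,\cdot)$ and $g$ are $C^2$, and $E\sup_B(|\nabla\ell|^2+\|\nabla^2\ell\|)<\infty$. The matrix $J=E\,\nabla^2\ell(z,\theta_0)$ is positive definite.

**Theorem 2** (Liu, 1993) *Assume (A) and (B). Almost surely, $H=\nabla^2U(\hat\theta)$ is invertible for large $n$, and $\mathrm{CV}_n=L_n+o(1/n)$, where*

$$L_n=\bar{\mathcal E}_n+\frac1n\sum_i\nabla\ell_i(\hat\theta)^\top H^{-1}\nabla\ell_i(\hat\theta). \tag{4}$$

*Suppose further that $\ell(z,\theta)=(y-\eta_\theta(x))^2$, that $\eta_\theta(x)$ is $C^1$ in $\theta\in B$, and that $E(y|x)=\eta_{\theta_0}(x)$ and $\operatorname{Var}(y|x)=\sigma^2$. Then almost surely $\mathrm{CV}_n=M_n+o(1/n)$, where $M_n$ is Moody's criterion,*

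$$M_n=\bar{\mathcal E}_n+\frac{2\sigma^2}{n}\cdot\frac12\sum_iT_i^\top H^{-1}T_i,\qquad T_i=\frac{\partial}{\partial y_i}\nabla\sum_j\ell_j(\theta)\Big|_{\theta=\hat\theta}. \tag{5}$$

Proof (idea). In coordinates where $J=I$, every relevant curvature is $n(1+o(1))$. Each of the three criteria then equals $\bar{\mathcal E}_n+\tau/n+o(1/n)$, where

$$\tau=E\big[\nabla\ell(z,\theta_0)^\top J^{-1}\nabla\ell(z,\theta_0)\big]$$

is the trace constant of Takeuchi (1976).

*Remark*: Equations 4 and 5 are Liu's equations 11 and 12. The error $o(1/n)$ is smaller than the order of the corrections being compared. The first part allows a wrong model. For the second part Liu assumes a true model with Gaussian noise (his lemma 4), of which we keep only the conditional mean and variance.

*Remark*: Condition (A) serves only to prove that all the fits approach $\theta_0$ (equation 8). If that convergence is granted, as it is in Liu's proof, then (A) can be dropped. In that case $\Theta$ may be unbounded, the network may have several equivalent optima, and the fits may be local minimizers.

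## 4 DETAILED PROOFS

We begin with two elementary lemmas. The first is a crude form of the usual gradient bounds for strongly convex functions (Boyd and Vandenberghe, 2004, section 9.1). The second is a variant of the uniform law of large numbers (Jennrich, 1969).

**Lemma 1** *Let $F$ be $C^2$ near a segment $[a,b]$, with Hessian eigenvalues in $[\alpha,\beta]$ on the segment, $\alpha>0$. If $\nabla F(a)=0$, then*

$$\frac{\alpha}{2\beta^2}|\nabla F(b)|^2\le F(b)-F(a)\le\frac{\beta}{2\alpha^2}|\nabla F(b)|^2.$$

Proof. Put $d=|b-a|$. Integrating the Hessian along the segment once gives $\alpha d\le|\nabla F(b)|\le\beta d$. Integrating twice gives $\alpha d^2\le2[F(b)-F(a)]\le\beta d^2$. Eliminate $d$. ∎

**Lemma 2** *Let $f(z,\theta)$ be continuous in $\theta$ on a compact set $K$, with $E\sup_K|f|<\infty$. For each $\epsilon>0$ there is a $\delta>0$ such that almost surely, for all large $n$,*

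$$\Big|\frac1n\sum_{j\ne i}f(z_j,\theta_j)-Ef(z,\theta)\Big|\le\epsilon \tag{6}$$

*simultaneously for all $\theta\in K$, all $\theta_1,\dots,\theta_n\in K$ within $\delta$ of $\theta$, and all $0\le i\le n$. Here $i=0$ means that no term is deleted.*

Proof. Let $w(z)$ be the supremum of $|f(z,u)-f(z,v)|$ over $u,v\in K$ with $|u-v|\le2\delta$. By uniform continuity and dominated convergence, we can fix $\delta$ so that $Ew<\epsilon/2$. Fix a finite $\delta$-net of $K$, and let $u$ be a net point within $\delta$ of $\theta$. The left side of inequality 6 is at most

$$\frac1n\sum_jw(z_j)+Ew+\Big|\frac1n\sum_jf(z_j,u)-Ef(z,u)\Big|+\frac1n\max_{j\le n}|f(z_j,u)|. \tag{7}$$

By the strong law, this tends to $2Ew<\epsilon$ for each of the finitely many $u$. The last term vanishes because any sequence with convergent averages has $a_n=o(n)$, and hence $\max_{j\le n}|a_j|=o(n)$. ∎

Since inequality 6 is simultaneous, the points $\theta_j$ may depend on the data. In each application we take $\epsilon=1,\frac12,\frac13,\dots$ and discard a single null set.

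**Proof of Theorem 1.** Stationarity gives

$$\nabla U(\hat\theta_{-i})=\nabla\ell_i(\hat\theta_{-i}),\qquad \nabla U_{-i}(\hat\theta)=-\nabla\ell_i(\hat\theta).$$

Apply lemma 1 to each bracket of equation 2 and add. ∎

**Proof of Theorem 2.** An invertible linear change of parameter leaves $\bar{\mathcal E}_n$, $\mathrm{CV}_n$, $L_n$, $M_n$ and $\tau$ unchanged. We may therefore assume $J=I$, taking a smaller ball $B$ if necessary. Then $\tau=E|\nabla\ell(z,\theta_0)|^2$. Put $U_{-0}=U$ and $\hat\theta_{-0}=\hat\theta$.

We first locate the fits. Since $g$ is bounded, lemma 2 with $f=\ell$ shows that $U_{-i}/n\to R$ uniformly in $\theta$ and $i$. Hence $\max_iR(\hat\theta_{-i})\to R(\theta_0)$. As $R$ is continuous on a compact set and has no other minimizer,

$$\rho_n=\max_{0\le i\le n}|\hat\theta_{-i}-\theta_0|\to0. \tag{8}$$

So for large $n$ all the fits are interior to $B$, and are stationary points.

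Next apply lemma 2 on $B$ to the entries of $\nabla^2\ell$, with $\theta=\theta_0$. Since $\nabla^2g$ is bounded, $\nabla^2U_{-i}/n\to I$ uniformly in $i$ and over the ball of radius $\rho_n$ about $\theta_0$. On that ball, all eigenvalues of all the $\nabla^2U_{-i}$ therefore lie in

$$[\alpha,\beta]=[(1-\epsilon_n)n,\ (1+\epsilon_n)n],\qquad\text{with }\epsilon_n\to0. \tag{9}$$

This includes the eigenvalues of $H$, which is thus invertible for large $n$.

Both coefficients in inequality 3 are now $(1+o(1))/n$, and they do not depend on $i$. The eigenvalues of $H^{-1}$ are also $(1+o(1))/n$. Summing nonnegative terms gives

$$n(\mathrm{CV}_n-\bar{\mathcal E}_n)=\frac{1+o(1)}{n}\sum_is_i,\qquad n(L_n-\bar{\mathcal E}_n)=\frac{1+o(1)}{n}\sum_i|\nabla\ell_i(\hat\theta)|^2.$$

By equation 8 and lemma 2 with $f=|\nabla\ell|^2$, both right sides tend to $\tau$. This proves the first part.

For the squared loss, $T_i=-2\nabla\eta_{\hat\theta}(x_i)$. Put $h(x,\theta)=4\sigma^2|\nabla\eta_\theta(x)|^2$. The same eigenvalue bounds give

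$$n(M_n-\bar{\mathcal E}_n)=\frac{1+o(1)}{n}\sum_ih(x_i,\hat\theta). \tag{10}$$

For $\theta\in B$,

$$E\big(|\nabla\ell(z,\theta)|^2\,\big|\,x\big)=4\big[\sigma^2+(\eta_{\theta_0}(x)-\eta_\theta(x))^2\big]\,|\nabla\eta_\theta(x)|^2\ge h(x,\theta),$$

with equality at $\theta_0$. The inequality gives $E\sup_Bh\le E\sup_B|\nabla\ell|^2<\infty$, so lemma 2 applies to $h$. The equality gives $Eh(x,\theta_0)=\tau$. Thus expression 10 also tends to $\tau$, which proves the second part. ∎

*Remark (sample sizes $n-1$ and $n$)*: The following fact is not used above. If $\sup_\Theta|\ell|$ and $\sup_B\|\nabla^2\ell\|$ have finite second moments, then $r_{n-1}-r_n=o(1/n)$.

To prove it, let $X_j$ be i.i.d. with finite variance. The variables $n(\bar X_n-EX_1)^2$ are uniformly integrable, since they converge in law and have the same mean as their limit. Hence $P(|\bar X_n-EX_1|>\epsilon)=o(1/n)$. Also $P(\max_{j\le n}|X_j|>n\epsilon)\le nP(|X_1|>n\epsilon)=o(1/n)$. By expression 7, inequality 6 therefore fails with probability $o(1/n)$ for $\ell$ and for the entries of $\nabla^2\ell$.

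Take $J=I$ and fix a small enough $\epsilon$. Outside an event of probability $o(1/n)$, both $\hat\theta$ and $\hat\theta_{-1}$ are interior to a fixed ball within $B$ on which $\nabla^2U\succeq\frac n2I$. Then $\frac n2|\hat\theta_{-1}-\hat\theta|\le|\nabla U(\hat\theta_{-1})|=|\nabla\ell_1(\hat\theta_{-1})|$, and so

$$n\,|R(\hat\theta_{-1})-R(\hat\theta)|\le2\sup_B|\nabla\ell_1|\cdot\sup_{[\hat\theta,\hat\theta_{-1}]}|\nabla R|.$$

The last factor is bounded and tends to $|\nabla R(\theta_0)|=0$, so dominated convergence applies. The exceptional event contributes $o(1/n)$ because $R$ is bounded. Thus $r_{n-1}-r_n=E[R(\hat\theta_{-1})-R(\hat\theta)]=o(1/n)$.

## 5 SUMMARY

The increase in loss caused by deleting a point is a sum of two optimality gaps. In suitable coordinates each gap is a squared gradient divided by $2n$, up to a factor that tends uniformly to one. Cross-validation, Liu's criterion and Moody's criterion thereby reduce to three scalar averages, and the law of large numbers gives them the same limit.
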